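# The Price of Sparse Updates: A Sharp $k^2$ Query Threshold for the Truncated SVD

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank-$k$ truncated SVD can be updated under sparse modifications in time independent of the matrix dimensions, by storing each singular factor as a tall matrix times a small one. Reading an entry of the approximation then costs $O(k^2)$ instead of $O(k)$. We ask whether this slowdown is necessary, and show that it is, down to the leading constant. Over the reals, every data structure that returns entries with fewer than $k^2$ memory probes has amortized update cost linear in the dimension $N$, whatever its space and preprocessing. Conversely, $k^2+O(k)$ probes suffice with dimension-free updates on all inputs, including those that make the small factors singular. Below the threshold we determine the trade-off: with query cost $t_q$, the optimal cost of a sparse rank-one update is $\Theta(Nk^2/t_q)$ probes. The lower bounds rest on no conjecture. The threshold also holds for approximate answers in the ordinary cell-probe model with sufficiently long words.

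## 1 Introduction

Truncated SVDs supply representations for documents (Deerwester et al., 1990), for users and items (Koren et al., 2009), and for the nodes of graphs. A typical application reads two rows of the factors and forms the *score* $U[i]\Sigma V[j]^\top$, which predicts a rating or a link. Since the data keep changing, these reads are interleaved with updates.

The scheme of Zha and Simon (1999) rewrites both factors after each update. Scores cost $O(k)$, but even a one-entry update costs time linear in the dimension. Deng et al. (2024), building on Brand (2006), remove this dependence with an extended decomposition $U=U'U''$, $V=V'V''$, in which $U''$ and $V''$ are $k\times k$. Their queries cost $O(k^2)$, a loss that they judge acceptable.

In this paper, we ask whether the loss can be avoided. *Can a truncated SVD have both dimension-free updates and $o(k^2)$ queries?* A score involves only two rows of $k$ numbers, and the structure may preprocess all rows in advance, so there is no immediate obstruction. Nevertheless, not even one probe below $k^2$ is possible.

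**Contributions.**

1. We prove that query cost below $k^2$ forces update cost linear in the dimension, with a quantitative trade-off (Theorem 1). The bounds allow amortization, randomization, unlimited space and any representation. We also obtain quadratic bounds when columns are only appended.
2. We give matching data structures (Theorem 2). One answers scores with $k^2+O(k)$ probes and needs no invertibility assumption on the updates. The other attains the trade-off below the threshold up to constant factors.
3. We show that the threshold survives rounding of inputs and outputs, with arbitrary computation on finite words (Theorem 3).

## 2 Background and Notations

Let $[B]_k$ denote a best rank-$k$ approximation of $B$ in Frobenius norm. Following Deng et al. (2024), we maintain an $m\times n$ matrix $A=U\Sigma V^\top$ of rank at most $k\le\min(m,n)$ under these operations.

- **Update**$(D,E)$ sets $A\gets[A+DE^\top]_k$, where $D$ and $E$ have $s$ columns and $z$ nonzeros in total. Ties are broken arbitrarily. Appending rows or columns is the special case in which $A$ is first padded with zeros.
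- **Query**$(i)$ returns $\Sigma$ and row $i$ of $U$ or of $V$.
- **Score**$(i,j)$ returns $A[i,j]$.

Two calls to Query determine a score. Each lower bound for Score therefore applies to Query, with the threshold halved.

**Cost model.** Memory cells hold real numbers. A *probe* reads or writes a cell, and everything kept between operations is stored in cells. Probe counts ignore computation and temporary workspace. Running *time* counts all steps, with $O(d^3)$ charged for a dense SVD or eigendecomposition of order $d$.

The lower bounds over the reals use one assumption:

> Each number written or returned by an operation is algebraic over the field generated by its arguments and the values it has read.

Preprocessing is free, and writes numbers algebraic over the entries of the initial matrix. Addresses may be chosen in any way, including with random bits, but answers must be correct. This covers the real RAM with arithmetic, roots, comparisons, rounding and exact SVDs. Some such assumption is needed, since otherwise one cell could encode the whole input.

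A structure has *amortized costs* $(t_u,t_q)$ if every sequence of $a$ updates and $b$ scores takes at most $t_0+at_u+bt_q$ probes in expectation, for some $t_0$ independent of the sequence.

**Notations.** We write $[k]=\{1,\dots,k\}$, and $\omega$ for the exponent of matrix multiplication. For a set $Z$ of reals, $\mathrm{cl}(Z)$ is the field of real numbers algebraic over $\mathbb Q(Z)$. For a field $\mathcal K\subset\mathbb R$, a function of $\vartheta$ on a ball is *$\mathcal K$-Nash* if it is real-analytic and algebraic over $\mathcal K(\vartheta)$. Logarithms are binary.

### 2.1 Related Work

**Updating schemes.** The methods above give upper bounds only, as does the $O(mk)$ column update studied by Baker et al. (2012). The algorithms of Deng et al. invert $U''$ and $V''$, which may be singular. For example, take $k=1$ and append $(0,2)^\top$ to $(1,0)^\top$; then $U''=0$. They suggest resetting an ill-conditioned small factor, but a reset rewrites every row. We handle singular steps with the elder rule from persistent homology (Zomorodian and Carlsson, 2005; see Jacquard et al., 2021, for sequences of matrices).

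**Algebraic lower bounds.** Frandsen et al. (2001) prove lower bounds in real models for dynamic matrix products and related problems. They and Clifford et al. (2015) also show that multiplying a stored $k\times k$ matrix by a query vector takes $\Omega(k^2)$ probes over very large fields. There, the query supplies one of exponentially many vectors. Here it supplies only indices of vectors that the structure has already seen, and receives one number. Our use of Jacobian rank goes back to Abelson (1980); see Blanc et al. (2026) for recent work in that model. Counting parameters of a generic input is the idea behind the rigidity bound of Valiant (1977).

**Multiphase problems.** Our hard instance follows the pattern of Pătraşcu (2010): preprocess many vectors, receive an update, then answer a question about one of the vectors. Clifford et al. (2015) prove a threshold for his problem at sublogarithmic query cost. With logarithmic words, the best general bound is $\Omega((\log N/\log\log N)^2)$ (Ko, 2026a,b). Our exact bounds use real cells or long words, and do not settle his conjecture. We know of no earlier lower bound on the update–query trade-off for the truncated SVD.

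## 3 Methodology

Section 3.1 shows that a few sparse updates alter the scores of untouched rows through a $k\times k$ matrix with many free parameters. Section 3.2 shows that a typical query must recover these parameters. Section 3.3 develops the data structures, Section 3.4 states the main theorems, and Section 3.5 compares them with earlier bounds. All proofs are in Appendix A.

### 3.1 How Sparse Updates Reach Untouched Scores

Let $N\ge k$. Let $X,Y\in\mathbb R^{N\times k}$ have algebraically independent entries, and rows $x_i^\top$, $y_j^\top$. The initial matrix is

$$A_0=\begin{bmatrix}I_k\\X\end{bmatrix}\begin{bmatrix}I_k\\Y\end{bmatrix}^\top .$$

Updates arrive in *rounds*. They touch only the leading $k\times k$ corner, or the first $k$ rows of new columns.

**Definition 1 (Rounds).** A round consists of $p$ updates of one of the types below. Its parameter vector $\vartheta$ lists the entries of $\Theta\in\mathbb R^{k\times k}$, of $D,E\in\mathbb R^{k\times r}$, or of $D$ alone. Vectors are padded with zeros.

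| Type | Updates | $r$ | $p$ | $\Phi(\vartheta)$ | $h$ |
|---|---|---|---|---|---|
| Entry | add each $\Theta_{ab}$ at position $(a,b)$ | $k$ | $k^2$ | $\Theta$ | $k^2$ |
| Rank-one | add $d_1e_1^\top,\dots,d_re_r^\top$ | $1\le r\le k$ | $r$ | $DE^\top$ | $rk$ |
| Column | append $d_1,\dots,d_r$ | $1\le r\le k$ | $r$ | $DD^\top$ | $rk-\binom r2$ |

Here $d_a$ and $e_a$ are the columns of $D$ and $E$. Let $g\in\{1,2\}$ be the degree of $\Phi$.

Put $G_X=(X^\top X)^{1/2}$ and $\widehat X=\mathrm{diag}(I_k,XG_X^{-1})$, and define $G_Y,\widehat Y$ likewise. Both $\widehat X$ and $\widehat Y$ have orthonormal columns, and truncation commutes with isometries. As long as truncations are unique, we therefore have $A=\widehat X\,C\,\mathrm{diag}(\widehat Y,I)^\top$, where a matrix $C$ with $2k$ rows undergoes the same updates. The identity block accounts for appended columns. Splitting the first $2k$ columns of $C$ into four $k\times k$ blocks gives

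$$A[k+i,k+j]=x_i^\top G_X^{-1}C_{22}G_Y^{-1}y_j\qquad(i,j\in[N]).\tag{1}$$

Call $C$ *regular* if it has rank $k$ and these four blocks are invertible. Initially the blocks are $I,G_Y,G_X,G_XG_Y$, so $C$ is regular.

**Lemma 1 (Effect of a round).** *Let $C$ be regular. Let $\mathcal K_0$ be the closure, under $\mathrm{cl}$, of the at most $10k^2$ entries of $X^\top X$, $Y^\top Y$, $CC^\top$ and the first $2k$ columns of $C$. For $\vartheta$ in some ball about $0$, all truncations in the round are unique and the resulting matrix is regular. Its $(2,2)$ block $M(\vartheta)$ is $\mathcal K_0$-Nash, and*

$$M(\vartheta)=C_{22}-L\,\Phi(\vartheta)\,R+O(\|\vartheta\|^{g+1})$$

*for invertible matrices $L,R$ with entries in $\mathcal K_0$.*

The *hard sequence* consists of rounds of one type. In each round we choose a parameter vector $\theta$ in this ball that is algebraically independent over all earlier inputs. Almost every point of the ball qualifies. The sequence does not depend on the data structure. It is also numerically benign, since $\sigma_k(A_0)\ge1$ and the updates can be arbitrarily small.

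### 3.2 What a Query Must Read

An update may inspect a few rows and store answers tailored to them. For a row that it has not inspected, the stored numbers must serve many possible values of that row at once. The next lemma makes this precise. In its application, $\mathcal F$ contains everything known before the round, and $\mathcal K$ contains what the round has read.

**Lemma 2.** *Let $\mathcal K=\mathrm{cl}(\mathcal K)\subseteq\mathcal F\subset\mathbb R$ be fields, and let $\theta$ be algebraically independent over $\mathcal F$. Let $H$ be a $k\times k$ matrix of $\mathcal K$-Nash functions on a ball containing $\theta$. Let $u,v\in\mathcal F^k$ and $\mathcal I,\mathcal J\subseteq[k]$, and suppose that the numbers $u_a$ $(a\in\mathcal I)$ and $v_b$ $(b\in\mathcal J)$ are jointly algebraically independent over $\mathcal K$. Assume*

$$u^\top H(\theta)v\in\mathrm{cl}(\mathcal F,f_1,\dots,f_q)\quad\text{for some }f_1,\dots,f_q\in\mathrm{cl}(\mathcal K,\theta).$$

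*Then there is a linear map $\pi$, injective on matrices supported on $\mathcal I\times\mathcal J$, such that the Jacobian of $\pi\circ H$ has rank at most $q$ throughout the ball.*

Each probe adds at most one to the transcendence degree of $\mathcal K$, and this knowledge must be shared among $N$ pairs of rows. That leads to our central inequality.

**Lemma 3 (Cost of a query).** *Consider the hard sequence, with arbitrary score queries inserted between rounds. Fix a moment after the updates of a round and before the next round. Let $T$ count all probes since the round began. For uniformly random $i,j\in[N]$, the expected number of probes made by Score$(k+i,k+j)$ at that moment is at least*

$$h-\frac{r\,(T+10k^2)}{N}.$$

### 3.3 An Extended Decomposition for Singular Updates

An update multiplies $U$ by a $k\times k$ matrix and then changes a few rows. To allow singular multipliers, we keep $k$ *live records*, ordered by age. Their current values are the rows of an invertible matrix $B$. Each row of the tall matrix is stored as a combination of the records that were live when it was written.

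**Algorithm 1: A tall matrix under arbitrary right multiplications**

- **Multiply**$(G)$. Advance a clock and set $B\gets BG$. Scan the live records from oldest to youngest. If a record's value lies in the span of the older survivors, mark it dead, and store the clock and the coefficients of this relation. Complete the survivors to a basis with new, youngest records. Recompute $B^{-1}$.
- **Write**$(i,x)$. Store the coefficients $xB^{-1}$ and pointers to the $k$ live records, oldest first.
- **Reduce**$(i)$. Scan row $i$'s records from youngest to oldest. Use the relation of each dead record to transfer its coefficient to older ones. Return the coefficients $\xi\in\mathbb R^{1\times\alpha}$ of the $\alpha$ records still live.
- **Read**$(i)$. Return $\xi$ times the first $\alpha$ rows of $B$.

**Lemma 4.** *Algorithm 1 maintains an $m\times k$ matrix in $O(mk)$ space. Multiply takes $O(k^3)$ time, and the other operations take $O(k^2)$ time, in the worst case. Reduce makes at most $\binom k2-\binom\alpha2+3k+O(1)$ probes.*

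Dead records make Reduce more expensive, but they also shrink the part of the core matrix that a score needs. We will see that the second effect pays for the first.

For queries below the threshold, we instead delay a bounded number of updates, using the following form of a single step. A *selection matrix* has distinct coordinate vectors as its columns.

**Lemma 5.** *Let $P$ and $Q$ have $k+1$ columns. From $P^\top P$ and $Q^\top Q$, one can compute in $O(k^3)$ time two $(k+1)\times k$ matrices $S_P,S_Q$ with $[PQ^\top]_k=(PS_P)(QS_Q)^\top$. Each is given as a selection matrix plus a matrix of rank at most one.*

### 3.4 Main Result

**Theorem 1 (Lower bound).** *Let $0<\varepsilon\le1$ and $N\ge80k/\varepsilon$. Suppose a structure has amortized costs $(t_u,t_q)$ on initial matrices of order $N+k$.*

1. *If $t_q\le(1-\varepsilon)k^2$, then $t_u\ge\varepsilon^2N/32$ for rank-one updates with $z\le2k$. If only single-entry updates are supported, then $t_u\ge\varepsilon^2N/(32k)$.*
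2. *If $k\le t_q\le k^2/2$, then $t_u\ge Nk^2/(384\,t_q)$ for rank-one updates with $z\le2k$.*
3. *Suppose the only updates append a column with at most $k$ nonzeros. If $t_q\le(1-\varepsilon)k(k+1)/2$, then $t_u\ge\varepsilon^2N/64$. If $k\le t_q\le k^2/4$, then $t_u\ge Nk^2/(1280\,t_q)$.*

When $t_0=0$, as for worst-case bounds, one round suffices. Part 3 then needs at most $k$ appended columns.

**Theorem 2 (Matching data structures).** *The following hold on all inputs, in exact arithmetic.*

1. *There is a deterministic structure of size $O((m+n)k)$ with worst-case update time $O(z(k^2+s)+(k+s)^3)$. Query and Score take $O(k^2)$ time, and Score makes at most $k^2+6k+O(1)$ probes.*
2. *Let $1\le r\le k$ and $m+n=O(N)$. There is a deterministic structure that answers Score in $O(rk)$ time and handles rank-one updates with $O(Nk/r+zk^2+k^3)$ amortized probes. The same bound holds for update time with $Nk/r$ replaced by $Nk^{\omega-1+o(1)}/r$, or by $Nk^{1+o(1)}/r$ when $r\le k^{0.31}$.*

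### 3.5 Complexity Compared with Previous Methods

Table 1 lists the bounds for rank-one updates with $O(k)$ nonzeros.

**Table 1: Probes per operation.**

| Method | Update | Score |
|---|---|---|
| Zha and Simon (1999) | $O(Nk^2)$ | $O(k)$ |
| Deng et al. (2024), invertible small factors | $O(k^3)$ | $O(k^2)$ |
| Theorem 2.1, all inputs | $O(k^3)$ | $k^2+6k+O(1)$ |
| Theorem 2.2 | $O(Nk/r+k^3)$ | $O(rk)$ |
| Theorem 1, any structure | $\Omega_\varepsilon(Nk^2/t_q)$ | $k\le t_q\le(1-\varepsilon)k^2$ |

With dimension-free updates, the optimal score cost is thus $k^2+O(k)$, and it is at least $k^2$. Now fix $\varepsilon$ and let $N\ge\max(k^3,80k/\varepsilon)$. From a constant multiple of $k$ up to $(1-\varepsilon)k^2$, query cost $t_q$ corresponds to optimal update cost $\Theta(Nk^2/t_q)$. The update cost falls from $\Theta(Nk)$ to $\Theta(N)$ over this range, and then drops to $O(k^3)$ at the threshold. For $t_q\le k^{1.31}$, the trade-off is also tight in running time up to a factor $k^{o(1)}$.

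## 4 Finite Precision

The hard sequence uses transcendental numbers, so one may suspect that the threshold is an artifact of exact arithmetic. We therefore consider the ordinary cell-probe model, with $S\ge N$ cells of $w$ bits and no restriction on computation. The entries of $X$, $Y$ and the updates are now multiples of $2^{-w}$ in $[0,1]$.

**Theorem 3.** *For every $k$ there is a constant $c_k$ with the following property. Suppose a deterministic structure preprocesses $A_0$, handles single-entry updates with at most $t_u$ probes each, where $t_u\ge1$, and returns scores with additive error at most $2^{-w}$. If $N\ge c_kt_u$ and $w\ge c_kt_u\log S$, then some score query makes at least $k^2$ probes. This holds even if only $k^2$ updates followed by one query must be supported.*

For fixed $k$, dimension-free updates and polynomial space, words of $O(\log N)$ bits already meet the hypothesis. The proof uses the standard passage from data structures to asymmetric communication (Miltersen et al., 1998).

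## 5 Conclusion

The quadratic query cost of the extended decomposition belongs to the problem itself. Sparse updates in dimension-free time require $k^2$ probes per score, $k^2+O(k)$ suffice, and the trade-off below this threshold is tight. We make no claim about the numerical stability of Algorithm 1, or about low-precision answers when $k$ grows. For streams that only append columns, the exact threshold remains between $k(k+1)/2$ and $k^2+O(k)$.

## Appendix A: Omitted Proofs

### Proof of Lemma 1

Let $\mathcal P(Z)$ be the projector onto the top $k$ eigenvectors of a symmetric matrix $Z$, so that $[B]_k=\mathcal P(BB^\top)B$. Write $C=U\Sigma V^\top$ for the thin SVD, and put $\Gamma=CC^\top$, $P=UU^\top$ and $Q=VV^\top$. The map $\mathcal P$ is analytic near $\Gamma$. The standard expansion of a spectral projector (Kato, 1966, Chapter II) gives

$$\mathcal P(\Gamma+Z)=P+(I-P)Z\Gamma^++\Gamma^+Z(I-P)+O(\|Z\|^2),\tag{2}$$

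locally uniformly over positive semidefinite $\Gamma$ of rank $k$.

For small $\vartheta$, all truncations are therefore unique, $M$ is analytic, and regularity persists. The first $2k$ columns of $C$ and the matrix $CC^\top$ evolve by semialgebraic maps of themselves and $\vartheta$. Thus $M$ is semialgebraic over $\mathcal K_0$, and hence $\mathcal K_0$-Nash.

Let $U_a,V_b$ be the $k\times k$ blocks with $C_{ab}=U_a\Sigma V_b^\top$. They are invertible by regularity.

*Entry and rank-one rounds.* Since $(I-P)C=0$ and $C^\top\Gamma^+C=Q$, equation (2) gives

$$[C+\Delta]_k=C+\Delta-(I-P)\Delta(I-Q)+O(\|\Delta\|^2).$$

During the round, $P$ and $Q$ change by $O(\|\vartheta\|^g)$, so the first-order terms add. The updates sum to $\mathrm{diag}(\Phi,0)$. Taking the $(2,2)$ block proves the expansion with $L=P_{21}=U_2U_1^\top$ and $R=Q_{12}=V_1V_2^\top$.

*Column rounds.* Let $W=U\Sigma V_2^\top$ be the second block column of $C$. Appending a padded vector $d$ replaces $W$ by

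$$\mathcal P(\Gamma+dd^\top)W=W+(I-P)dd^\top\Gamma^+W+O(\|d\|^4).$$

The matrices $P,\Gamma^+,W$ change by $O(\|\vartheta\|^2)$ during the round, so the leading terms again add. The bottom block gives the expansion with $L=P_{21}$ and with $R=U_1\Sigma^{-1}V_2^\top$, the top block of $\Gamma^+W$.

In both cases $L$ and $R$ are invertible and have entries in $\mathcal K_0$. ∎

### Proof of Lemma 2

Put $\mathcal L=\mathrm{cl}(\mathcal K,\theta)$. The partial derivatives with respect to $\theta$ are well defined on $\mathcal F(\theta)$. They extend uniquely to $\mathrm{cl}(\mathcal F,\theta)$ by implicit differentiation of minimal polynomials. They vanish on $\mathcal F$ and map $\mathcal L$ into itself. We need three facts.

(i) *If $f\in\mathrm{cl}(\mathcal F,f_1,\dots,f_q)$, then $\nabla f$ is a linear combination of $\nabla f_1,\dots,\nabla f_q$.* This follows by differentiating the minimal polynomial of $f$ over $\mathcal F(f_1,\dots,f_q)$.

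(ii) *Elements of $\mathcal F$ that are linearly independent over $\mathcal K$ remain so over $\mathcal L$.* First, an element of $\mathcal L$ with zero gradient lies in $\mathcal K$. Indeed, differentiating its monic minimal polynomial over $\mathcal K(\theta)$ shows that all coefficients have zero gradient, and hence lie in $\mathcal K$. Now take a shortest linear relation over $\mathcal L$, with one coefficient equal to $1$. Its derivatives are shorter relations, so they are trivial. All its coefficients therefore lie in $\mathcal K$, a contradiction.

(iii) *Evaluation at $\theta$ maps $\mathcal K$-Nash functions injectively into $\mathcal L$ and commutes with differentiation.* Such a function $f$ satisfies $G(\vartheta,f(\vartheta))\equiv0$ for an irreducible $G\in\mathcal K[\vartheta,y]$. Up to a scalar, $G(\theta,y)$ is the minimal polynomial of $f(\theta)$ over $\mathcal K(\theta)$. Both notions of gradient thus equal $-\nabla_\vartheta G/\partial_yG$. If $f(\theta)=0$, then $G$ is a constant multiple of $y$, so $f\equiv0$. Sums, products and derivatives of $\mathcal K$-Nash functions are again $\mathcal K$-Nash.

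The products $u_av_b$ with $(a,b)\in\mathcal I\times\mathcal J$ are linearly independent over $\mathcal K$. Extend them to a basis $(\beta_\nu)$ of the $\mathcal K$-span of all $k^2$ products, and write

$$uv^\top=\sum_\nu\beta_\nu W_\nu,\qquad W_\nu\in\mathcal K^{k\times k}.$$

Define $\pi(Z)=(\langle W_\nu,Z\rangle)_\nu$, using the entrywise inner product. If $Z$ is supported on $\mathcal I\times\mathcal J$, the coordinate of $\pi(Z)$ belonging to $u_av_b$ equals $Z_{ab}$. Hence $\pi$ is injective on such matrices.

Let $\xi$ be any vector over $\mathcal L$ orthogonal to $\nabla f_1,\dots,\nabla f_q$. By (i),

$$0=\xi\cdot\nabla\big(u^\top H(\theta)v\big)=\sum_\nu\beta_\nu\;\xi\cdot\nabla\langle W_\nu,H(\theta)\rangle .$$

The coefficient of each $\beta_\nu$ lies in $\mathcal L$, so it vanishes by (ii). Consequently every $\nabla\langle W_\nu,H(\theta)\rangle$ lies in the $\mathcal L$-span of the $q$ gradients $\nabla f_\ell$.

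The Jacobian of $\pi\circ H$ therefore has rank at most $q$ at $\theta$. Its minors of order $q+1$ are $\mathcal K$-Nash, so they vanish identically by (iii). ∎

### Proof of Lemma 3

*The fields.* Let $\mathcal F$ be the closure of the entries of $X$, $Y$ and the parameters of earlier rounds. When the round begins, all cells hold elements of $\mathcal F$, and $\mathcal K_0\subseteq\mathcal F$. The round's parameter vector $\theta$ is algebraically independent over $\mathcal F$.

Let $\mathcal K$ be the closure of $\mathcal K_0$ together with the start-of-round contents of the cells probed since then. Then $\mathcal K\subseteq\mathcal F$ and $\mathrm{trdeg}_{\mathbb Q}\mathcal K\le T+10k^2$. By induction over the probes, every cell written during the round holds an element of $\mathrm{cl}(\mathcal K,\theta)$. Every other cell holds an element of $\mathcal F$.

*One query.* Fix $i,j$, and put

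$$c=c_{ij}=2k-\mathrm{trdeg}_{\mathcal K}\mathcal K(x_i,y_j).$$

We show that every correct execution of the query makes $q\ge h-rc$ probes. We may assume $c<k$, since $h\le rk$.

Define

$$u=L^\top G_X^{-1}x_i,\qquad v=RG_Y^{-1}y_j,\qquad H=L^{-1}(C_{22}-M)R^{-1}.$$

By (1), the answer is an element of $\mathcal F$ minus $u^\top H(\theta)v$. The answer is algebraic over the values read, so the hypothesis of Lemma 2 on $f_1,\dots,f_q$ holds.

The changes of coordinates defining $u$ and $v$ are invertible over $\mathcal K$. A transcendence basis chosen among their coordinates therefore gives sets $\mathcal I,\mathcal J$ with $|\mathcal I|+|\mathcal J|=2k-c$. In particular,

$$|\mathcal I|\ge|\mathcal I\cap\mathcal J|\ge k-c,\qquad|\mathcal I||\mathcal J|\ge k(k-c),$$

where the last inequality follows from $(k-|\mathcal I|)(k-|\mathcal J|)\ge0$.

Take $\pi$ from Lemma 2. By Lemma 1, $t^{1-g}\,dH(t\vartheta)\to d\Phi(\vartheta)$ as $t\to0$. Thus $\pi\circ d\Phi(\vartheta)$ has rank at most $q$ for every $\vartheta$. It follows that $q$ bounds the dimension of any space of matrices that are supported on $\mathcal I\times\mathcal J$ and lie in the image of $d\Phi(\vartheta)$.

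- *Entry rounds.* The map $d\Phi$ is onto, so $q\ge|\mathcal I||\mathcal J|\ge k^2-kc$.
- *Rank-one rounds.* Let the nonzero columns of $E$ be $\min(r,|\mathcal J|)$ distinct coordinate vectors indexed in $\mathcal J$. Varying $D$ gives $q\ge|\mathcal I|\min(r,|\mathcal J|)\ge r(k-c)$.
- *Column rounds.* Put $\sigma=|\mathcal I\cap\mathcal J|$ and $r'=\min(r,\sigma)$. Let the nonzero columns of $D$ be $r'$ distinct coordinate vectors indexed in $\mathcal I\cap\mathcal J$. As $\dot D$ ranges over matrices supported on rows $\mathcal I\cap\mathcal J$, the matrices $\dot DD^\top+D\dot D^\top$ form a space of dimension $r'\sigma-\binom{r'}2$. This is at least $r\sigma-\binom r2$, since for $r>\sigma$ the difference is $\binom{r-\sigma}2$. Hence $q\ge h-rc$.

*Averaging.* For any permutation $\tau$ of $[N]$, subadditivity of transcendence degree gives

$$\sum_i(2k-c_{i,\tau(i)})\ge\mathrm{trdeg}_{\mathcal K}\mathcal K(X,Y)\ge2Nk-T-10k^2.$$

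Averaging over the $N$ cyclic shifts shows that the mean of $c_{ij}$ is at most $(T+10k^2)/N$. ∎

### Proof of Theorem 1

We prove the following for each type of round:

$$t_q\le h-\delta,\quad\delta>0,\quad N\ge\frac{20rk^2}{\delta}\qquad\Longrightarrow\qquad t_u\ge\frac{\delta^2N}{32\,hrp}.\tag{3}$$

After each round, issue $\ell=\lfloor\delta N/(4hr)\rfloor$ independent uniformly random queries as in Lemma 3. Since $h\le k^2$, the quantity inside the floor is at least $5$. Thus $\ell\ge\delta N/(8hr)$.

Let $Z$ be the expected number of probes in a round and its queries. Apply Lemma 3 to each query and use $10rk^2/N\le\delta/2$. This gives $Z\ge\ell(h-\delta/2-rZ/N)$, so

$$Z\ge\frac{\ell(h-\delta/2)}{1+r\ell/N}\ge\ell\Big(h-\frac\delta2-\frac{hr\ell}N\Big)\ge\ell\Big(h-\frac{3\delta}4\Big).$$

The bound holds in every round. Letting the number of rounds grow removes $t_0$ and yields $pt_u+\ell t_q\ge\ell(h-3\delta/4)$. Hence $pt_u\ge\ell\delta/4$, which proves (3).

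For part 1, use rank-one or entry rounds with $r=k$ and $\delta=\varepsilon k^2$.

For part 2, use rank-one rounds with $r=\lceil2t_q/k\rceil\le\min(k,3t_q/k)$ and $\delta=rk/2$. Then (3) gives $t_u\ge Nk/(128r)$.

For part 3, use column rounds, for which $h\ge rk/2$. The first claim follows with $r=k$ and $\delta=\varepsilon h$. For the second, take $r=\lceil4t_q/k\rceil\le\min(k,5t_q/k)$ and $\delta=h/2$, obtaining $t_u\ge Nk/(256r)$.

In every case, $N\ge80k/\varepsilon$ implies the condition on $N$ in (3). ∎

### Proof of Lemma 4

Define the value of any record, live or dead, as its initial vector times all subsequent multipliers. Right multiplication preserves linear relations. Thus all stored relations and row representations remain valid forever.

Suppose a record in row $i$'s list has died. Its relation involves exactly the older records that survived that multiplication. These were already live when row $i$ was written, so they occur earlier in the same list. They are precisely the earlier entries that are still live or have a later death stamp. A relation can therefore be stored as an ordered array of coefficients, without pointers, and the scan in Reduce eliminates every dead record.

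A live record outside the list was created after the row was written. The $\alpha$ live records in the list are therefore the $\alpha$ oldest live records. This proves that Read is correct.

Reduce reads $k$ coefficients, $k$ pointers and $k$ stamps. A dead record in position $a$ has at most $a-1$ relation coefficients. The $k-\alpha$ dead records thus have at most $\sum_{a=\alpha+1}^k(a-1)=\binom k2-\binom\alpha2$ in total. Multiply takes $O(k^3)$ time by Gaussian elimination, and the other time bounds are immediate.

To bound the space, keep the rows in a queue, with new rows joining the back. After each multiplication, read and rewrite the first $k$ rows and move them to the back. This costs $O(k^3)$ and refreshes every row within $\lceil m/k\rceil$ multiplications. At most $k$ records die in one multiplication, so only $O(m)$ records are referenced at any time. Each takes $O(k)$ space, and unreferenced dead records are recycled by reference counting. ∎

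### Proof of Lemma 5

We first find vectors $\phi,\psi$ with $\psi^\top\phi=1$ and $[PQ^\top]_k=P(I-\phi\psi^\top)Q^\top$.

If $P$ has a nonzero kernel vector, take it as $\phi$ and choose any $\psi$ with $\psi^\top\phi=1$. Proceed symmetrically if $Q$ has one. In these cases $PQ^\top$ already has rank at most $k$.

Otherwise, compute Cholesky factorizations $P^\top P=R_P^\top R_P$ and $Q^\top Q=R_Q^\top R_Q$. Let $\sigma xy^\top$ be the last term of the SVD of $R_PR_Q^\top$. Put $\phi=\sigma R_P^{-1}x$ and $\psi=R_Q^{-1}y$. Then $P\phi\psi^\top Q^\top$ is the last term of the SVD of $PQ^\top$, and $\psi^\top\phi=\sigma y^\top(R_PR_Q^\top)^{-1}x=1$.

Choose $a$ with $\phi_a\ne0$. Let $\mathbf e_a$ be the corresponding coordinate vector, and let $J$ be the identity with column $a$ deleted. Set

$$S_P=(I-\phi\psi^\top)J,\qquad S_Q^\top=J^\top(I-\phi\,\mathbf e_a^\top/\phi_a).$$

Row $a$ of $I-\phi\,\mathbf e_a^\top/\phi_a$ is zero, so $JJ^\top$ fixes this matrix. Also $(I-\phi\psi^\top)\phi=0$. Hence $S_PS_Q^\top=I-\phi\psi^\top$. ∎

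### Proof of Theorem 2

*Part 1.* Store $U$ and $V$ by Lemma 4, with bases $B_U$ and $B_V$. Also store $\Sigma$ and the core $B_U\Sigma B_V^\top$.

The update follows Zha and Simon, using Gram matrices as in Deng et al. Read the rows of $U$ on which $D$ is nonzero. Compute $C_D=U^\top D$ and $D^\top D$ in $O(z(k^2+s)+ks+s^2)$ time. Write

$$D^\top D-C_D^\top C_D=W\Lambda W^\top,$$

keeping only the positive eigenvalues. Then $\widehat U=[\,U,\ (D-UC_D)W\Lambda^{-1/2}]$ has orthonormal columns, its range contains the columns of $D$, and

$$\widehat U^\top D=\begin{bmatrix}C_D\\\Lambda^{1/2}W^\top\end{bmatrix}.$$

Define $\widehat V$ from $V$ and $E$ in the same way. Neither matrix is formed explicitly.

Compute the rank-$k$ SVD of $\mathrm{diag}(\Sigma,0)+(\widehat U^\top D)(\widehat V^\top E)^\top$. Split its left factor into the first $k$ rows $F_1$ and the remaining rows $F_2$. The new left singular factor is

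$$U\big(F_1-C_DW\Lambda^{-1/2}F_2\big)+D\big(W\Lambda^{-1/2}F_2\big).$$

This requires one Multiply, followed by a Read and a Write for each nonzero row of $D$. Treat $V$ likewise and recompute the core. The total time is $O(z(k^2+s)+(k+s)^3)$. Padding with up to $s$ zero rows fits within this bound.

Query is one Read. For Score, reduce the two rows to coefficient vectors of lengths $\alpha$ and $\beta$, and use the leading $\alpha\times\beta$ block of the core. Apart from $6k+O(1)$ probes, the cost is at most

$$2\binom k2-\binom\alpha2-\binom\beta2+\alpha\beta=k^2-k+\frac{\alpha+\beta}2-\frac{(\alpha-\beta)^2}2\le k^2.$$

*Part 2.* Maintain $A=P_tQ_t^\top$, where both factors have $k$ columns, together with their Gram matrices. Work in phases of $r$ updates, with $P_0$ and $Q_0$ stored explicitly at the start of each phase.

For an update $de^\top$, apply Lemma 5 to $[P_t,d]$ and $[Q_t,e]$. Store the two resulting matrices in factored form. Store $d$ and $e$ in arrays with $r$ columns, which are cleared between phases.

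Each stored step acts on a row in $O(k)$ time. Any current row, and hence any score, is therefore available in $O(rk)$ time. The Gram matrices needed by Lemma 5 follow from the current ones and $z$ current rows. An update within a phase thus costs $O(zk^2+k^3)$.

At the end of the phase, rewrite both factors explicitly, using $O(Nk)$ probes. This proves the amortized probe bound.

For the running time, note that $P_r=[P_0,d_1,\dots,d_r]\,\Pi$ for a $(k+r)\times k$ matrix $\Pi$. Ordinary block multiplication takes $Nk^{\omega-1+o(1)}$ time. Moreover, induction on the steps expresses $\Pi$ as a selection matrix plus an explicit product of inner dimension $r$. Splitting the rows into blocks of $k$ then requires $O(N/k)$ matrix products with two dimensions $O(k)$ and one dimension $r$. For $r\le k^{0.31}$, each such product takes $k^{2+o(1)}$ operations (Le Gall and Urrutia, 2018). The same applies to $Q_r$. Dividing by $r$ gives the stated bounds. ∎

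### Proof of Theorem 3

Suppose every query makes at most $q=k^2-1$ probes.

*The distribution.* Let $\gamma=\lfloor2^w/N\rfloor\ge2^w/(2N)$ and $\mathcal G=2^{-w}\{0,\dots,\gamma-1\}$. Let the first $k$ rows of $X$ and of $Y$ be $I_k$. Draw their other entries independently and uniformly from $\mathcal G$. Then both Gram matrices lie between $I$ and $2I$. Perform one entry round, with $\Theta$ independently uniform in $\mathcal G^{k\times k}$.

By (1), the score at $(k+i,k+i)$ is $x_i^\top\widetilde M(\Theta)y_i$, where $\widetilde M=G_X^{-1}MG_Y^{-1}$ depends on $X,Y$ only through their Gram matrices. The proof of Lemma 1 does not use algebraic independence. It shows that $\widetilde M$ is jointly analytic in the Gram matrices and $\Theta$ near $\Theta=0$, with invertible derivative in $\Theta$ at $0$. By compactness, there is $\eta=\eta(k)\in(0,1]$ such that

$$\|\widetilde M(\Theta)-\widetilde M(\Theta')\|_{\max}\ge\eta\|\Theta-\Theta'\|_{\max}\tag{4}$$

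whenever $\Theta,\Theta'$ have entries of magnitude at most $\eta$. Taking $c_k\ge1/\eta$ ensures that (4) applies on the grid.

*The protocol.* Alice holds $X,Y$, and hence the initial memory. Bob holds $\Theta$. Put $T=k^2t_u$.

Alice first sends the two Gram matrices, using at most $8k^2w$ bits. Bob then simulates the updates. For each of the $T$ probes, he sends its address and Alice returns the initial content of that cell. Call this transcript $\lambda$.

Next Alice simulates the query for an index $i$. When it reads one of the $T$ listed cells, she sends the cell's position in the list, and Bob returns its content after the updates. She handles other cells herself. Call this transcript $\mu_i$. Pad the two stages to exactly $T$ and $q$ exchanges.

The inputs consistent with any partial transcript form a product set. The two inputs thus stay conditionally independent, and a message carries no information about its receiver's input. The pairs $(x_i,y_i)$ are independent, so some $i>k$ satisfies

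$$I(x_i,y_i;\lambda,\mu_i)\le\frac{(T+8k^2)w}{N-k}+q\lceil\log T\rceil.\tag{5}$$

Counting Bob's bits gives the entropy bound

$$\mathrm H(\Theta\mid\lambda,\mu_i)\ge k^2\log\gamma-T\lceil\log S\rceil-qw.\tag{6}$$

*The geometry of a transcript.* Fix $(\lambda,\mu_i)$. Let $\rho2^{-w}$ be the max-norm diameter of Bob's consistent inputs, so there are at most $(\rho+1)^{k^2}$ of them.

Suppose $\rho\ge1$. By (4), two of these inputs give a difference $Z=\widetilde M(\Theta)-\widetilde M(\Theta')$ with an entry $|Z_{ab}|\ge\eta\rho2^{-w}$. The transcript fixes $\widetilde M$, and Alice gives the same answer for both inputs. Each of her consistent inputs therefore satisfies $|x_i^\top Zy_i|\le2^{1-w}$. With $Z'=Z/Z_{ab}$ and $\tau=\sqrt{2/(\eta\rho)}$, this implies

$$|x_i^\top Z'y_i|\le\tau^2.$$

If $|(Z'y_i)_a|\le\tau$, then coordinate $b$ of $y_i$ is confined to an interval of length $2\tau$ once its other coordinates are fixed. Otherwise, coordinate $a$ of $x_i$ is confined to such an interval once all other coordinates of $x_i,y_i$ are fixed. Since $\rho\le2^w$, each interval contains at most $3\tau2^w$ grid points. The consistent pairs $(x_i,y_i)$ thus occupy a fraction at most

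$$\frac{6\tau2^w}{\gamma}\le\frac{24N}{\sqrt{\eta(\rho+1)}}$$

of $\mathcal G^{2k}$. The bound on the right is trivially valid for $\rho=0$ as well.

Taking logarithms and averaging over transcripts gives

$$\mathrm H(\Theta\mid\lambda,\mu_i)\le k^2\,\mathbb E\log(\rho+1)\le2k^2\Big(I(x_i,y_i;\lambda,\mu_i)+\log\frac{24N}{\sqrt\eta}\Big).$$

Combine this with (5) and (6), using $q=k^2-1$ and $N\le S$:

$$w\le\frac{2k^4(t_u+8)}{N-k}\,w+O_k(t_u\log S).$$

For sufficiently large $c_k$, the first term on the right is at most $w/2$ and the second is less than $w/2$. This is a contradiction. ∎
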